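# Supervised community detection with exchangeable networks and general responses: a polynomial-time method and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised community detection uses networks and responses from many subjects to find the partition of the nodes through which the response depends on the network. We ask how many subjects an efficient method needs when neither the networks nor the response follow a particular model. The number of communities is fixed and their proportions are known rational numbers. We assume that the model is unchanged by renaming the $n$ nodes, and that one subject changes the odds between two labelings by a factor of at most $n^{o(1)}$. For every such model we define one threshold from finitely many small matrices. Among polynomial sample sizes, it is tight up to a factor $n^{\varepsilon}$ in the following sense. Above it, a polynomial-time algorithm with access to likelihood ratios recovers the partition exactly. Below it, estimators of polynomially growing degree cannot consistently decide whether two nodes share a community. For block-structured linear and logistic regression with a light-tailed linear predictor, the algorithm attains the information-theoretic sample size up to $n^\varepsilon$, for any unknown exchangeable network distribution. For nonlinear responses we exhibit polynomial gaps between the statistical and low-degree thresholds.

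## 1 Introduction

In neuroimaging, each subject contributes a brain network and a phenotype, and the grouping of nodes that matters for the phenotype need not be visible in the networks alone. Arroyo and Levina (2020) formalized this as supervised community detection. They regress the response on the network with a block-constant coefficient matrix, and prove that a spectral method recovers the blocks under a linear model with independent edges and a rank condition. Their discussion proposes nonlinear prediction rules, and methods that combine the response with the networks' own community structure.

These proposals lead to a basic question: for a given way of generating networks and responses, how many subjects does an efficient method need? A useful answer must allow dependent edges, as in correlation matrices, and responses that are complicated functions of the whole network.

Answers are known for several more structured problems. When each observation involves a bounded number of labels, the first informative order of interaction governs the difficulty. See Feldman et al. (2018) for planted constraint satisfaction, and Kunisky (2024) for testing in generalized block models. For Gaussian index models, the same role is played by the generative exponent and its leap version (Damian et al., 2024, 2025; see also Abbe et al., 2023).

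The closest work is that of Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026), who treat index models with rotation-invariant covariates through spherical harmonics. In the latter paper, the lower bounds come from detection. They can differ from the recovery guarantees by the square root of the dimension when the first harmonic is weak. That paper also announces an extension to other compact groups.

Low-degree bounds for estimation began with Schramm and Wein (2022) and were sharpened by Sohn and Wein (2025) and Fu and Sohn (2026). For Gaussian additive models, they have been linked to state evolution (Montanari and Wein, 2022) and to the Franz–Parisi potential (Tsirkas et al., 2026).

We give an answer for all models that are symmetric under renaming nodes and in which no single subject is decisive. An observation may depend on all $n$ labels in an arbitrary way. We show that finitely many matrices of bounded size nevertheless determine the sample size, up to $n^\varepsilon$, at which polynomial-time recovery succeeds and below which low-degree estimation fails. Both bounds concern recovery, so no gap is left at the first harmonic. The threshold is not in general the best of the thresholds of the separate harmonics. We give a response with two components, each of which alone has threshold $n^2$, while together they have threshold $n^{5/3}$.

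Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the results and works out an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Supervised community detection

Fix $K\ge2$ and positive rational proportions $\pi_1,\dots,\pi_K$ with common denominator $q$. Let $n\to\infty$ through multiples of $q$. Let $\mathcal Z$ be the set of labelings $z\in[K]^n$ with $n\pi_a$ nodes of label $a$. We observe $N$ independent subjects $X_m=(A^{(m)},Y_m)$ with law $P_z$. The model may depend on $n$ in any way.

**Assumption 1 (Node symmetry).** If $X\sim P_z$ and $\sigma$ permutes the nodes, then $\sigma X\sim P_{\sigma z}$.

**Assumption 2 (No decisive subject).** There is a known $\Lambda=n^{o(1)}$, $\Lambda\ge 2$, such that $P_z\le\Lambda P_{z'}$ for all $z,z'\in\mathcal Z$.

The main example is a network $A$ with any exchangeable law not depending on $z$, and a binary response with
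$$\mathbb P(Y=1\mid A)=f(A,z)\in[1/\Lambda,\,1-1/\Lambda],\qquad f(\sigma A,\sigma z)=f(A,z). \tag{1}$$
The link $f$ may use cell averages, subgraph counts, eigenvalues of subnetworks, or any other such feature. Likelihood ratios in (1) do not involve the law of $A$. The assumptions also allow the law of $A$ to depend on $z$, so supervised and unsupervised information are treated together.

Communities may be learned in stages. A *coarsening* $\mathcal C$ is a partition of $[K]$ into *classes*, not all singletons. Suppose the class of every node is known, and let $\mathcal Z_{\mathcal C}\subset\mathcal Z$ be the labelings that agree with this knowledge. The group $\mathfrak S$ of class-preserving node permutations acts transitively on $\mathcal Z_{\mathcal C}$. Write $\operatorname{Ave}_z$ for the average over this set, and put
$$\bar P=\operatorname{Ave}_zP_z,\qquad R_z=dP_z/d\bar P\in[1/\Lambda,\Lambda].$$
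Expectations under $P_z$ and $\bar P$ are $\mathbb E_z$ and $\bar{\mathbb E}$. A *polynomial of degree at most $k$* on $\mathcal Z_{\mathcal C}$ is a sum of functions of at most $k$ labels each.

Let $r=K-|\mathcal C|$. Choose functions $\phi_1,\dots,\phi_r$ on $[K]$ that are orthonormal in $L^2(\pi)$, each with mean zero and supported on one class. We call the indices $s\in[r]$ *types*. Let $\Phi_z\in\mathbb R^{n\times r}$ have rows $\phi(z_u)^T/\sqrt n$, so that $\Phi_z^T\Phi_z=I$.

A *slot* is a pair $(u,s)$ in which node $u$ and type $s$ belong to the same class. A tensor in $(\mathbb R^{n\times r})^{\otimes\ell}$ is *harmonic* if it is symmetric, is supported on tuples of slots with distinct nodes, and sums to zero over the node index in any one position. This adapts the harmonic polynomials of Filmus and Mossel (2019). Let $\Pi_\ell$ be the orthogonal projection onto harmonic tensors.

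An $r^\ell\times r^\ell$ matrix $W$ is *admissible* if it preserves the class of the type in each position and commutes with permutations of positions. We write $I\otimes W$ for its action on the type indices of a tensor.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $L$ is fixed and $n$ is large. The orthogonal projection of $z\mapsto R_z(x)$ onto polynomials of degree at most $L$ can be written uniquely as*
$$1+\sum_{\ell=1}^LR_z^{(\ell)}(x),\qquad R^{(\ell)}_z(x)=\langle\zeta_\ell(x),\Phi_z^{\otimes\ell}\rangle,$$
*with $\zeta_\ell(x)$ harmonic. The terms are orthogonal in $z$ and do not depend on $L$. There are unique admissible matrices $W_\ell\succeq0$ with*
$$\bar{\mathbb E}\,\zeta_\ell\zeta_j^T=\mathbf 1\{\ell=j\}\,\Pi_\ell(I\otimes W_\ell),\qquad \mathbb E_z\zeta_\ell=\Pi_\ell(I\otimes W_\ell)\Phi_z^{\otimes\ell}. \tag{2}$$
*Moreover, $w_\ell:=\operatorname{tr}W_\ell\asymp\operatorname{Ave}_z\bar{\mathbb E}(R^{(\ell)}_z)^2\le\Lambda$.*

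By Assumption 1, $W_\ell$ depends on $\mathcal C$ but not on which nodes are in each class.

## 3 An algorithm for general responses

Fix an integer $L$, a number $\varepsilon\in(0,1/2)$ and an exponent $b\ge1$, and let $n\le N\le n^b$. We work in real arithmetic and assume that likelihood ratios can be evaluated in polynomial time. Half of the subjects are held out. The others are split into a bounded number of batches of size $M\asymp N$.

### 3.1 Harmonic statistics

For a set of nodes $U$, let $\mathcal X(U)$ be the vectors supported on $U$ that sum to zero on every class. Let $P_U$ be the projection onto this space. For each subject we compute
$$T_\ell=(I\otimes O_\ell)\tilde\zeta_\ell(X),$$
where $\tilde\zeta_\ell$ is a Monte Carlo approximation of $\zeta_\ell$ and $O_\ell$ is a symmetric $r^\ell\times r^\ell$ matrix.

**Proposition 2.** *Under Assumptions 1 and 2, there are a polynomial-time approximation $\tilde\zeta_\ell$ and a polynomial-size grid of values of $(O_1,\dots,O_L)$ such that one grid point, not depending on $z$, has the following property. For disjoint $U_1,\dots,U_\ell$, restrict all tensors to $\mathcal X(U_1)\otimes\cdots\otimes\mathcal X(U_\ell)\otimes\mathbb R^{r^\ell}$. Then, for every $y$ in this space,*
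$$\mathbb E_z\langle T_\ell,y\rangle^2\le2\Lambda\|y\|^2,\qquad \big\|\mathbb E_zT_\ell-(I\otimes W_\ell^{1/2})\Phi_z^{\otimes\ell}\big\|_F=O(1/N). \tag{3}$$

Only second moments are controlled, so we use the estimator of Minsker (2018). Its input is $M$ independent copies of a random matrix $V$, with dimensions at most $n$, and a bound $v\ge\max(\|\mathbb EVV^T\|,\|\mathbb EV^TV\|)$. In polynomial time it estimates $\mathbb EV$ within $O(\sqrt{v\log n/M})$ in operator norm, with probability at least $1-1/n$.

### 3.2 Splitting a class

Assign each node independently and uniformly to one of $g=(K^K+1)L$ *groups*. Arrange the groups in $K^K+1$ *teams* of $L$ groups. Each group $U$ keeps a subspace $\mathcal F_U\subset\mathcal X(U)$ of bounded dimension, initially zero, which records partial information about its labels.

Let $U_2,\dots,U_L$ be the teammates of $U$. A *view* is a triple $(U,\ell,\mathcal I)$ with $\ell\le L$ and $\mathcal I\subset\{2,\dots,\ell\}$. Its matrix is the restriction of $T_\ell$ to $\mathcal X(U)\otimes\mathcal Y$, where
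$$\mathcal Y=\mathcal Y_2\otimes\cdots\otimes\mathcal Y_\ell\otimes\mathbb R^{r^\ell},\qquad \mathcal Y_i=\begin{cases}\mathcal X(U_i),&i\in\mathcal I,\\ \mathcal F_{U_i},&i\notin\mathcal I.\end{cases}$$

**Algorithm 1.** *Input: the class of every node, and a grid point.*

1. Repeat the following $\lceil2K/\varepsilon\rceil$ times, with fresh batches.
   - *Spectral step.* For each view, average its matrix over one batch, and restrict the matrix to the row space of that average. Estimate the mean of the restricted matrix from a second batch by Minsker's method. Store its top right singular vector $y\in\mathcal Y$ as a *probe* of the team.
   - *Message step.* For each $U$, place side by side the matrices of the views $(U,\ell,\emptyset)$, $\ell\le L$, using orthonormal bases of their spaces $\mathcal Y$. Average over each of $K-1$ batches and multiply by $\sqrt M n^{-\varepsilon/8}$, obtaining $V^{(1)},\dots,V^{(K-1)}$. For each $j\le K-1$, form all entrywise products $x$ of one column from each of $V^{(1)},\dots,V^{(j)}$. Add the vectors $P_Ux$ to $\mathcal F_U$, updating all groups simultaneously.
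2. For each probe $y$, consider all pairs $u,u'$ in the same class and outside its team. Estimate the mean of $\langle T_\ell,(e_u-e_{u'})\otimes y\rangle$ by median of means on a fresh batch. Join $u$ and $u'$ if the estimate has absolute value at most $\tau=n^{\varepsilon/32}/\sqrt M$. Discard the probe if this graph has more than $K$ components.
3. Take every pair of probes from different teams, every strict refinement of $\mathcal C$, and every naming of the components by its classes. Use the first probe outside its team and the second probe inside that team. Output all resulting class assignments that have the correct class sizes.

The spectral step is a version of tensor unfolding (Montanari and Richard, 2014). The message step lets weak information from one harmonic strengthen the others.

**Algorithm 2.** Start with a single class. Apply Algorithm 1 with every grid point, and recurse on every output until all classes are singletons, using new batches at each depth. Among the resulting labelings, return the one with the largest likelihood on the held-out subjects. If several candidate models are given, do this for each and maximize over all pairs of a model and a labeling.

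The depth is less than $K$, so the running time is polynomial.

## 4 Theory

For $r\times r$ matrices $\Gamma,\Theta\succeq0$, define
$$J(\Gamma)=\sum_{\ell=1}^L\operatorname{tr}_{2,\dots,\ell}\big[W_\ell\,(I\otimes\Gamma^{\otimes(\ell-1)})\big],$$
$$Q(\Theta)=\sum_{k=1}^{K-1}\sum_{a,a'\in[K]}\pi_a\pi_{a'}\big(\phi(a)^T\Theta\phi(a')\big)^k\phi(a)\phi(a')^T,$$
where $\operatorname{tr}_{2,\dots,\ell}$ is the partial trace. Both maps are increasing in the semidefinite order, and $Q(\Theta)\succeq\Theta$. With blocks given by the classes, $J(\Gamma)$ is block diagonal, and $Q$ preserves block diagonal matrices.

Informally, $Q$ turns the signal-to-noise ratio at a node into an overlap with its label. The map $J$ turns overlaps at the other nodes into new signal from one subject.

**Definition 1.** A block diagonal matrix $\Theta$ is a *trap* at sample size $N$ if
$$n^{-1/2}I\preceq\Theta\preceq I,\qquad N\,J(Q(\Theta))\preceq n\Theta .$$
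Let $N_L(\mathcal C)$ be the supremum of the real $N\ge 0$ that admit a trap, and let $N_L=\max_{\mathcal C}N_L(\mathcal C)$.

The threshold does not depend on the basis $\phi$, and it is nonincreasing in $L$. For two communities it is
$$N_L=\max_{n^{-1/2}\le\theta\le1}\ \frac{n}{\sum_{\ell\le L}w_\ell\,\theta^{\ell-2}}. \tag{4}$$

**Proposition 3.** *Up to constant factors,*
$$\max\Big\{\frac n\Lambda,\ \min_{\ell\le L}\frac{n^{\ell/2}}{w_\ell}\Big\}\ \le\ N_L(\mathcal C)\ \le\ \min_{\ell\le L}\frac{n^{\max(1,\ell/2)}}{w_\ell}.$$

The two minima are the analogues of the bounds of Latourelle-Vigeant and Misiakiewicz (2026). The next two theorems show that $N_L$ is the threshold for recovery.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $L$, $b$ and $\varepsilon\in(0,1/2)$. If $n^\varepsilon N_L\le N\le n^b$, then Algorithm 2 recovers the partition exactly with probability $1-o(1)$, uniformly over $z\in\mathcal Z$. The same holds if the true model is only known to lie in a polynomial-size list of models satisfying Assumption 1, with computable likelihood ratios. In model (1), the law of $A$ need not be known.*

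An estimator has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ subjects. These functions are arbitrary, so the class includes all polynomials of degree $D$ in the edges and responses. This notion follows Brennan et al. (2021) and Kunisky (2024).

**Theorem 2.** *For every $b\ge1$ and $\varepsilon\in(0,1/2)$ there is an $L$, depending only on $b$, $\varepsilon$ and $\pi$, with the following property. Suppose Assumptions 1 and 2 hold and*
$$N\le\min\{n^b,\ n^{-\varepsilon}N_L(\mathcal C)\}.$$
*Let $z$ be uniform on $\mathcal Z_{\mathcal C}$, let nodes 1 and 2 lie in the same class containing at least two labels, and put $\xi=\mathbf 1\{z_1=z_2\}$. Then*
$$\inf_{\hat\xi}\ \mathbb E(\hat\xi-\xi)^2\ \ge\ \operatorname{Var}(\xi)-o(1),$$
*where the infimum is over estimators of degree at most $n^{\varepsilon/(100L)}$.*

Here $\operatorname{Var}(\xi)$ is bounded away from zero. The estimator may know the model and the class of every node, and it still does no better than a constant.

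For the regression models of Arroyo and Levina, the algorithm is statistically near-optimal. Let $Z$ be the membership matrix of $z$, and put
$$\eta_z=\beta_0+\langle A,ZCZ^T\rangle,\qquad \Delta=\min_{\mathcal C}\ \operatorname{Ave}_{z}\operatorname{Ave}_{z'}\mathbb E(\eta_z-\eta_{z'})^2 .$$

**Corollary 1.** *Let $A$ have any exchangeable law not depending on $z$. Let $Y$ follow logistic regression with linear predictor $\eta_z$, or let $Y\mid A\sim\mathcal N(\eta_z,1)$. Suppose that $|\beta_0|$, $\|C\|$, $\mathbb EA_{12}^4$ and $1/\Delta$ are bounded by a known polynomial in $n$. Suppose also that $\mathbb P(|\eta_z|>t)=n^{-\omega(1)}$ for a known $t=o(\log n)$.*

*Then for every $\varepsilon>0$, exact recovery is possible in polynomial time from $n^{1+\varepsilon}/\Delta$ subjects, without knowing $\beta_0$, $C$ or the law of $A$. No method achieves it from $o(n/\Delta)$ subjects.*

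No rank condition is needed. For independent standardized sub-Gaussian edges and $C=C_0/n$, with $C_0$ fixed, symmetric and having distinct rows, we have $\Delta\asymp1$. In the corresponding example of Arroyo and Levina, their bound gives exact recovery for $N\gg n^4$.

**Example.** Take two equal communities, coded $z_u=\pm1$, and independent standard normal edges. Define the standard normal variables
$$s_z=\binom n2^{-1/2}\sum_{u<u'}A_{uu'}z_uz_{u'},\qquad t_z=\{n(n-2)\}^{-1/2}\sum_{u<u'}A_{uu'}(z_u+z_{u'}).$$
The first contrasts connectivity within and between communities. The second contrasts the two communities with each other. For $\alpha\ge0$, let
$$\mathbb P(Y=1\mid A)=\tfrac12+\tfrac18\cos s_z+\tfrac18n^{-\alpha/2}\sin t_z .$$
The Appendix shows that for $L\ge4$,
$$N_L\asymp n^{\min(2,\ 1+2\alpha/3)},$$
while maximum likelihood succeeds with $O(n\log n)$ subjects. Thus every exponent in $[1,2]$ occurs. For $\alpha=1$, the cosine term alone and the sine term alone each have threshold $n^2$, but together they have threshold $n^{5/3}$. The two minima in Proposition 3 are $n^{3/2}$ and $n^2$, so neither gives the answer.

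## 5 Discussion

Under node symmetry and bounded likelihood ratios, the network distribution and the response affect our threshold only through the matrices $W_\ell$. Dependence between edges creates no separate obstacle, provided the network remains exchangeable.

The results have several limits. They identify exponents, not constants, and the algorithm's running time is a polynomial of high degree. Theorem 2 is unconditional for low-degree estimators, but is only evidence about all polynomial-time methods. Assumption 1 excludes fixed spatial structure unrelated to the labels, and Assumption 2 excludes networks that individually reveal their communities. Growing $K$ and entirely unknown links remain open.

## A Appendix: proofs

Constants $c$ may change from line to line and depend only on $\pi,L,b,\varepsilon$. We write $\lesssim$ for inequality up to a factor $n^{o(1)}$, also in the semidefinite order. "With high probability" means with probability $1-o(1)$.

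### A.1 The propositions

**Proof of Proposition 1.** Let $B$ be an $\mathfrak S$-invariant matrix with rows and columns indexed by tuples of $\ell$ and $j$ slots. On tuples with distinct nodes, an entry depends only on the types and on which row nodes equal which column nodes. By inclusion–exclusion, it is a sum over partial matchings of positions. Each term is a function of the types times the indicator that the matched nodes agree.

A term with an unmatched position does not depend on that node, so harmonic tensors annihilate it. On symmetric tensors, every perfect matching can be replaced by the identity matching. Averaging over permutations of positions gives
$$\Pi_\ell B\Pi_j=\mathbf 1\{\ell=j\}\,\Pi_\ell(I\otimes W) \tag{5}$$
for an admissible $W$. Here $I\otimes W$ commutes with $\Pi_\ell$, because it and its transpose preserve harmonicity.

Let $U_1,\dots,U_\ell$ be disjoint and $y\in\bigotimes_i\mathcal X(U_i)\otimes\mathbb R^{r^\ell}$. Let $y^\circ$ be its restriction to slots. The symmetrization of $y^\circ$ is harmonic, so it equals $\Pi_\ell y$. Its $\ell!$ terms have disjoint supports. Therefore
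$$\langle y,\Pi_\ell(I\otimes W)y\rangle=\tfrac1{\ell!}\langle y^\circ,(I\otimes W)y^\circ\rangle,\qquad \langle y,\Pi_\ell(I\otimes W)\Phi_z^{\otimes\ell}\rangle=\langle y,(I\otimes W)\Phi_z^{\otimes\ell}\rangle. \tag{6}$$
Take $y=\bigotimes_i(e_{u_i}-e_{u_i'})\otimes v$, with $u_i,u_i'$ in the same class. The first identity and its bilinear version show that $W$ is unique, and that $W\succeq0$ if $B\succeq0$.

Apply this to $B=\operatorname{Ave}_z\Phi_z^{\otimes\ell}(\Phi_z^{\otimes j})^T$, and call the resulting matrix $\Xi_\ell$. By (5), harmonic polynomials of different orders are orthogonal. Any $2\ell$ labels are within $O(1/n)$ of independent in total variation. The same test tensors therefore show that all eigenvalues of $\Xi_\ell$ have order $n^{-\ell}$. This gives uniqueness, and
$$\zeta_\ell(x)=(I\otimes\Xi_\ell^{-1})\,\Pi_\ell\operatorname{Ave}_z\big[R_z(x)\Phi_z^{\otimes\ell}\big]. \tag{7}$$

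For existence, polynomials are spanned by products $\prod_i\phi_{s_i}(z_{u_i})$ over distinct nodes. Among symmetric tensors on such tuples, the complement of the harmonic ones is spanned by symmetrized sums over one node index. Since $\sum_u\phi_s(z_u)=0$, these sums give polynomials of lower degree. Induction on the degree proves existence.

The first identity in (2) is (5) for $B=\bar{\mathbb E}\zeta_\ell\zeta_j^T$. For the second, an entry of $\mathbb E_z\zeta_\ell=\bar{\mathbb E}[\zeta_\ell R_z]$ is unchanged by permutations fixing its $\ell$ nodes. It thus depends only on their labels, and has degree at most $\ell$ in $z$. So $R_z$ may be replaced by its projection, and the first identity applies. The constant term contributes nothing, by (5) with $j=0$.

Finally,
$$\bar{\mathbb E}(R_z^{(\ell)})^2=\|\Pi_\ell(I\otimes W_\ell^{1/2})\Phi_z^{\otimes\ell}\|^2\le\operatorname{tr}W_\ell .$$
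For the reverse bound, take disjoint sets $U_i$ of size $\asymp n$ with label proportions exactly $\pi$. Let $x_i$ be column $s_i$ of $\Phi_z$ restricted to $U_i$, so $\Phi_z^Tx_i=(|U_i|/n)e_{s_i}$. Testing against $\bigotimes_i x_i\otimes v$ and using (6) gives the lower bound $c\,(W_\ell)_{ss}$ for every $s\in[r]^\ell$. Bessel's inequality gives the bound $\Lambda$. ∎

**Proof of Proposition 2.** Estimate the normalizing constant of $R_z(x)$ and the average in (7) from uniform samples of $z$, independently for each subject. Likelihood ratios lie in $[1/\Lambda,\Lambda]$, so polynomially many samples give root mean square error at most $N^{-3}$. The matrices $\Pi_\ell$ and $\Xi_\ell$ are computed by linear algebra in polynomial dimension.

Let $O$ equal $W_\ell^{-1/2}$ on eigenspaces with eigenvalue at least $N^{-2}$, and zero on the others. Then
$$\|O\|\le N,\qquad \|W_\ell^{1/2}O\|\le1,\qquad \|OW_\ell-W_\ell^{1/2}\|\le1/N .$$
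A fixed polynomial-size grid contains a symmetric matrix within $N^{-3}$ of $O$. Since $W_\ell\succeq0$ preserves classes, replacing $y^\circ$ by $y$ can only increase the quadratic form in (6). Now (3) follows from (2), (6) and $P_z\le\Lambda\bar P$. ∎

**Proof of Proposition 3.** The choices $\Theta=I$ and $\Theta=n^{-1/2}I$ give the lower bounds. For the upper bound, choose $\phi$ so that a given trap is diagonal, with entries $\theta_s$. Since $Q(\Theta)\succeq\Theta$,
$$N(W_\ell)_{ss}\prod_{i\ge2}\theta_{s_i}\le n\theta_{s_1}\qquad\text{for all }s\in[r]^\ell.$$
For $\ell=1$, use $\theta_{s_1}\le1$. For $\ell\ge2$, reorder $s$ so that $\theta_{s_1}\le\theta_{s_2}$, and bound the other factors below by $n^{-1/2}$. Then sum over $s$. ∎

### A.2 Proof of Theorem 1

Proposition 3 gives $N\ge n$. Consider a call of Algorithm 1 with a correct class assignment and the grid point of Proposition 2. We show that its output contains a correct strict refinement with high probability. Each step is analyzed conditionally on earlier batches. Write $\Phi=\Phi_z$.

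With high probability, every group contains $n\pi_a/g+O(\sqrt n\log n)$ nodes of label $a$. Hence $\Sigma_U:=\Phi^TP_U\Phi=I/g+o(1)$. Put $\Gamma_U=\Phi^TP_{\mathcal F_U}\Phi$, where $P_{\mathcal F_U}$ projects onto $\mathcal F_U$.

By (3), the matrix of a view has mean within $O(1/N)$ of $S=P_U\Phi H$. Here $H:\mathcal Y\to\mathbb R^r$ satisfies
$$HH^T=\operatorname{tr}_{2,\dots,\ell}\big[W_\ell(I\otimes\Gamma_2\otimes\cdots\otimes\Gamma_\ell)\big],\qquad \Gamma_i=\begin{cases}\Sigma_{U_i},&i\in\mathcal I,\\ \Gamma_{U_i},&i\notin\mathcal I.\end{cases} \tag{8}$$
A batch average $\bar T$ satisfies $\mathbb E\langle\bar T-S,B\rangle^2\lesssim\|B\|_F^2/M$ for each fixed $B$.

With $j=|\mathcal I|+1$, call the view *strong* if
$$\|H\|_F^2\ge n^{\max(1,j/2)+\varepsilon/4}/M.$$
Call its probe $y$ *strong* if $\|Hy\|^2\ge n^{1+\varepsilon/8}/M$.

**Step 1: a strong view gives a strong probe.** Let $s=\|S\|$, so $s\asymp\|H\|_F$. Let $x$ be a top left singular vector of $S$. The vector $y_0=\bar T^Tx$ lies in the row space of $\bar T$. Since $\dim\mathcal Y=O(n^{j-1})$, Markov's inequality gives, with high probability,
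$$x^TSy_0\ge s^2/2,\qquad \|y_0\|^2\lesssim s^2+n^{j-1}/M .$$
If $P$ projects onto that row space, then
$$\|SP\|^2\gtrsim\min\{s^2,\ Ms^4/n^{j-1}\}\gtrsim n^{1+\varepsilon/4}/M .$$

The restricted matrix has both dimensions at most $n$, so (3) allows $v=2\Lambda n$ in Minsker's bound. The estimate $\hat S$ thus satisfies $\|\hat S-SP\|^2\lesssim n/M$. Its top right singular vector obeys
$$\|Hy\|\ge\|Sy\|\ge\|SP\|-2\|\hat S-SP\|,$$
and is therefore strong.

**Step 2: the message step.** Suppose no view of a team is strong in the current round. For a group $U$ of that team, let $\tilde H$ be $\sqrt{M/n}\,n^{-\varepsilon/8}$ times the concatenation of its maps $H$ with $\mathcal I=\emptyset$. Then $\|\tilde H\|_F^2\le L$.

Let $h_k(a)=\phi(a)^T\tilde He_k$. For $u\in U$, entry $u$ of column $k$ of $V^{(i)}$ has mean $h_k(z_u)$, up to an error $\lesssim n^{-1/2}$. By (3), that column has covariance $\preceq I$.

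For independent vectors with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$, the entrywise product has covariance
$$\Sigma\circ\Sigma'+(\mu\mu^T)\circ\Sigma'+\Sigma\circ(\mu'\mu'^T).$$
So every product $x$ in the message step has covariance $\preceq cI$. Let $h$ be the corresponding product of the functions $h_k$, and let $x'=P_Ux/\sqrt n$. With high probability,
$$\|x'\|\lesssim1,\qquad \big\|\Phi^Tx'-g^{-1}\mathbb E_\pi[h\phi]\big\|\lesssim n^{-1/2}.$$
Summing $\mathbb E_\pi[h\phi]\mathbb E_\pi[h\phi]^T$ over these boundedly many products gives exactly $Q(\tilde H\tilde H^T)$. After the update, therefore,
$$Q(\tilde H\tilde H^T)\lesssim\Gamma_U+I/n. \tag{9}$$

**Step 3: every team has a strong view in some round.** Define the increasing block diagonal sequence
$$\Theta_0=n^{-1/2}I,\qquad \Theta_{t+1}=n^{-1/2}I+Mn^{-1-\varepsilon/2}J(Q(\Theta_t)).$$
We claim that after $t$ rounds without a strong view,
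$$\Theta_t\preceq I,\qquad Q(\Theta_t)\lesssim\Gamma_U+n^{-1/2}\Sigma_U\quad\text{for all $U$ in the team.} \tag{10}$$
This holds for $t=0$. Assume it for $t$, and suppose the next round has no strong view. Expanding the tensor products in $J$ and using (8) gives, for each $U$,
$$J(Q(\Theta_t))\lesssim\sum_{\ell,\mathcal I}n^{-|\mathcal I|/2}H_{\ell,\mathcal I}H_{\ell,\mathcal I}^T .$$
Each term with $\mathcal I\neq\emptyset$ has norm at most $n^{1/2+\varepsilon/4}/M$. Hence
$$\Theta_{t+1}-n^{-1/2}I\lesssim n^{-\varepsilon/4}\big(\tilde H\tilde H^T+n^{-1/2}I\big).$$
For large $n$, this gives $\Theta_{t+1}\preceq I$ and $\Theta_{t+1}\preceq\tilde H\tilde H^T+2n^{-1/2}I$. The map $Q$ is increasing and is Lipschitz on bounded sets, so (9) proves (10) for $t+1$.

Since $Mn^{-3\varepsilon/4}>N_L$, no $\Theta_t$ is a trap at that sample size. So whenever $\Theta_t\preceq I$, some vector $v$ satisfies $v^T\Theta_{t+1}v>n^{\varepsilon/4}v^T\Theta_tv$. Together with $\Theta_{t+1}\succeq\Theta_t$, this gives
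$$\det\Theta_{t+1}\ge n^{\varepsilon/4}\det\Theta_t.$$
As $\det\Theta_0=n^{-r/2}$, (10) forces $t\le2r/\varepsilon<2K/\varepsilon$.

**Step 4: exact splitting.** For a strong probe, the statistic in step 2 of Algorithm 1 has variance $O(\Lambda)$ and mean
$$\langle\phi(z_u)-\phi(z_{u'}),Hy\rangle/\sqrt n+O(1/N).$$
Median of means with $O(\log n)$ blocks estimates the first term within $\tau$ for all pairs, with high probability. Nodes with equal labels are then joined. So the components correspond to the classes of a refinement $\mathcal C'$ of $\mathcal C$.

Suppose $\mathcal C'=\mathcal C$. Then $\langle\phi,Hy\rangle$ varies by at most $2K\tau\sqrt n$ on each class, and it has mean zero there. This gives $\|Hy\|^2\le4K^2n^{1+\varepsilon/16}/M$, a contradiction. So the refinement is strict.

There are more teams than partitions of $[K]$, so two teams obtain the same $\mathcal C'$. Step 3 of Algorithm 1 then lists its correct assignment for all nodes. By induction on the depth, the final list contains $z$ with high probability.

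**Step 5: selection.** Let $d_H$ be the Hellinger distance. For the analysis only, run the procedure with $N_1=\lceil Nn^{-\varepsilon/2}\rceil$ subjects, parameter $\varepsilon/2$, and just the correct model and grid points. This produces a list of bounded size that contains the true labeling with high probability, whichever labeling is true.

Fix labels $a\ne a'$. There are $\asymp n^2$ labelings $z'$ obtained from $z$ by exchanging a node of label $a$ with one of label $a'$. By Assumption 1, they all have the same value of $d_H(P_z,P_{z'})$. Suppose $N_1d_H^2$ were below a small absolute constant. Then each $z'$ would be listed with probability at least $1/3$ under $P_z$, which is impossible for a bounded list. Hence $d_H^2(P_z,P_{z'})\ge c/N_1$.

Now take any candidate model $P'$ and labeling $z''$ whose partition differs from that of $z$. Both partitions have $K$ parts, so some transposition $\sigma$ fixes $z''$ and changes $z$. By Assumption 1,
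$$d_H(P_z,P_{\sigma z})\le d_H(P_z,P'_{z''})+d_H(P'_{z''},P_{\sigma z})=2d_H(P_z,P'_{z''}).$$
The held-out likelihood of this candidate is thus at least that of the truth with probability at most $\exp(-cn^{\varepsilon/2})$. A union bound over polynomially many candidates finishes the proof. ∎

### A.3 Proof of Theorem 2

We first replace the prior by a product measure. Split the nodes uniformly at random into $n'=n/q$ *bundles* of size $q$, each containing every class in its overall proportion. Independently in each bundle, assign $q\pi_a$ copies of each label $a$ uniformly, respecting classes. By symmetry, the resulting $z$ is uniform on $\mathcal Z_{\mathcal C}$.

With probability $1-O(1/n)$, nodes 1 and 2 lie in different bundles, which we call the *targets*. Condition on such a split and write $\nu$ for the law of $z$. Then $\operatorname{Var}_\nu\xi=\operatorname{Var}\xi+o(1)$. It suffices to prove the bound under $\nu$, uniformly in the split.

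The first lemma adapts the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025).

**Lemma 1.** *Let $\kappa_d(x_1,\dots,x_d)$ be the joint cumulant of $\xi,R_z(x_1),\dots,R_z(x_d)$ under $\nu$. Every estimator of degree at most $D$ satisfies*
$$\mathbb E(\hat\xi-\xi)^2\ge\operatorname{Var}_\nu\xi-\sum_{d=1}^D(N\Lambda)^d\|\kappa_d\|^2_{L^2(\bar P^d)}. \tag{11}$$

*Proof.* Since $P_z\ge\bar P/\Lambda$, we may generate the data with independent coins $B_m$ of mean $1/\Lambda$, drawing $X_m$ from $\bar P$ when $B_m=1$. Put $\kappa_0=\mathbb E_\nu\xi$ and
$$h=\sum_{S\subset[N],\,|S|\le D}\kappa_{|S|}(X_S)\prod_{m\in S}\Lambda B_m .$$
Each $\kappa_d$ integrates to zero under $\bar P$ in each argument. So the terms are orthogonal, and $\mathbb Eh^2=\sum_{d\le D}\binom Nd\Lambda^d\|\kappa_d\|^2$.

Let $f$ depend on a set $S'$ of at most $D$ subjects. Only $S\subset S'$ contribute to $\mathbb E[fh]$, and the moment–cumulant recursion gives
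$$\mathbb E[fh]=\int f\sum_{S\subset S'}\kappa_{|S|}(x_S)\,\mathbb E_\nu\!\prod_{m\in S'\setminus S}\!R_z(x_m)\,d\bar P^{S'}=\int f\,\mathbb E_\nu\Big[\xi\prod_{m\in S'}R_z(x_m)\Big]d\bar P^{S'}=\mathbb E[f\xi].$$
Therefore $\mathbb E(\hat\xi-\xi)^2=\mathbb E(\hat\xi-h)^2+\mathbb E\xi^2-\mathbb Eh^2$. ∎

The second lemma shows that symmetry alone makes the high-order part of any model negligible.

**Lemma 2.** *There are $c_0,c_1>0$, depending only on $\pi$, with the following property. Let $G$ be an $\mathfrak S$-invariant positive semidefinite kernel on $\mathcal Z_{\mathcal C}$ with diagonal at most $\Lambda$. If $G$ annihilates polynomials of degree at most $k$, where $1\le k\le n^{1/4}$, then for large $n$,*
$$\mathbb E_{\nu\otimes\nu}|G(z,z')|\le\Lambda n^{c_1-c_0k}.$$

*Proof.* We use Young's rule and the branching rule (Sagan, 2001). An irreducible $\mathfrak S$-submodule of the functions on $\mathcal Z_{\mathcal C}$ corresponds to one Young diagram per class. These diagrams have at most $K$ rows in total, and each first row has length at least $m=n\min_a\pi_a$.

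Suppose at most $k$ boxes lie below the first rows. By branching, the submodule contains a nonzero function invariant under all permutations fixing some $k$ nodes. That function depends only on their labels. Its translates span the submodule, which therefore consists of polynomials of degree at most $k$.

Otherwise, some diagram contains the shape $(m,j)$ with $j=\lceil k/K\rceil$. The dimension is then at least
$$\binom{m+j}j\frac{m-j+1}{m+1}\ge n^{k/(2K)}.$$
Thus every nonzero eigenvalue of $G$ under the uniform measure has multiplicity at least $n^{k/(2K)}$. The trace is at most $\Lambda$, so
$$\operatorname{Ave}_z\operatorname{Ave}_{z'}G^2\le\Lambda^2n^{-k/(2K)}.$$

By invariance, $G(z,z')$ depends only on the table $t_{aa'}=\#\{u:z_u=a,\ z'_u=a'\}$. This table has the same mean $\bar t$ under the uniform measure and under $\nu\otimes\nu$. By Stirling's formula, each feasible table has uniform probability at least
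$$n^{-c}e^{-n\,\mathrm{KL}(t/n\,\|\,\bar t/n)}\ge n^{-c}e^{-c\|t-\bar t\|^2/n}.$$
So if $\|t-\bar t\|^2\le\beta nk\log n$, then $G^2\le\Lambda^2n^{c+c\beta k-k/(2K)}$.

Under $\nu\otimes\nu$, the table is a sum of independent bounded contributions from the bundles. By Hoeffding's inequality, the remaining tables have probability $O(n^{-c'\beta k})$ for some $c'>0$. Since $|G|\le\Lambda$, a small constant $\beta$ gives the claim. ∎

Put $\delta=n^{-\varepsilon/4}$. Let $\Theta^*$ be a trap at sample size $n^\varepsilon N/2$, and set
$$\Theta=\delta\Theta^*+n^{-1/2}I,\qquad \Gamma=Q(\Theta).$$
Since $\delta\Theta^*\preceq\Theta\preceq2\Theta^*$, we have $NJ(\Gamma)\preceq c\delta^3n\Gamma$. Rotate $\phi$ within classes so that $\Gamma=\operatorname{diag}(\gamma_s)$. Then $n^{-1/2}\le\gamma_s\le c\delta$. Reading off diagonal entries gives, for every $s\in[r]^\ell$ with $\ell\le L$ and every position $i$,
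$$N(W_\ell)_{ss}\le c\delta^3\,\frac{n\gamma_{s_i}^2}{\prod_j\gamma_{s_j}}. \tag{12}$$

**Lemma 3.** *Let $u_1,\dots,u_k$ lie in one bundle, with repetitions allowed. For every $i$,*
$$\Big(\mathbb E_\nu\prod_j\phi_{s_j}(z_{u_j})\Big)^2\le c^k\,\frac{\gamma_{s_i}^2}{\prod_j\gamma_{s_j}}.$$

*Proof.* For functions on $[K]$, define
$$\|h\|_*=\|h\|_\infty+\max_s|\mathbb E_\pi[h\phi_s]|/\sqrt{\gamma_s}.$$
We first show that $\|hh'\|_*\le c\|h\|_*\|h'\|_*$.

Let $\mathcal B=\{\langle\Theta^{1/2}v,\phi\rangle:\|v\|\le1\}$. If $h$ is a product of at most $K-1$ elements of $\mathcal B$, the Schur product theorem gives $\mathbb E_\pi[h\phi]\mathbb E_\pi[h\phi]^T\preceq\Gamma$. Hence $\|h\|_*\le c$.

The same bound holds for products of up to $2K$ elements. Polarization reduces these to powers of single elements $h\in\mathcal B$. The identity $\prod_a(h-h(a))=0$ then reduces them to powers below $K$, with bounded coefficients.

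Conversely, $\Gamma$ is a sum of boundedly many terms $\mathbb E_\pi[h\phi]\mathbb E_\pi[h\phi]^T$, where each $h$ is a product of at most $K-1$ elements of $\mathcal B$. So $\psi_s=\sqrt{\gamma_s}\phi_s$ is a combination of such products and class indicators, with bounded coefficients. The same is then true of every function with $\|h\|_*\le1$. Multiplication by a class indicator does not increase $\|\cdot\|_*$. The product inequality follows.

Now consider $\mathbb E_\nu[\phi_{s_i}(z_{u_i})\prod_{j\ne i}\psi_{s_j}(z_{u_j})]$. It involves at most $q$ nodes, whose labels are sampled without replacement. By inclusion–exclusion, it is a bounded combination of products of $\pi$-expectations restricted to classes. In each product, the expectation containing $\phi_{s_i}$ supplies a factor $\sqrt{\gamma_{s_i}}$ by the product inequality, and the remaining factors total at most $c^k$. Squaring and dividing by $\prod_{j\ne i}\gamma_{s_j}$ proves the lemma. ∎

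It remains to show that the sum in (11) is $o(1)$. Set
$$k_0=\lceil8(b+1)/\varepsilon\rceil,\qquad L=\lceil(c_1+k_0+b+1)/c_0\rceil,\qquad D=\lfloor n^{\varepsilon/(100L)}\rfloor,$$
and let $k_1=\lceil(c_1+(b+6)D)/c_0\rceil$. For large $n$, $L<k_1\le n^{1/4}$.

Under the uniform measure, split $R_z-1$ orthogonally into its parts of degree at most $L$, between $L+1$ and $k_1$, and above $k_1$. Let $G_{\rm lo},G_{\rm mid},G_{\rm hi}$ be their Gram kernels in $L^2(\bar P)$. These kernels are invariant. By transitivity their diagonals are constant, so they are bounded by $\Lambda$. The Gram kernel $G$ of $R_z-1$ satisfies $G\preceq3(G_{\rm lo}+G_{\rm mid}+G_{\rm hi})$.

For kernels $G_i=\sum\chi_i\otimes\chi_i$, define
$$\Psi(G_1,\dots,G_d)=\sum_{\chi_1,\dots,\chi_d}\kappa_\nu(\xi,\chi_1,\dots,\chi_d)^2 ,$$
where $\kappa_\nu$ is the joint cumulant. This form is multilinear in the kernels and nonnegative on positive semidefinite ones, so it is increasing in each. Also $\|\kappa_d\|^2=\Psi(G,\dots,G)$. A cumulant of $d+1$ variables is a signed sum of at most $(d+1)^{d+1}$ products of moments.

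**Step 1: the high part.** Consider a term of $\Psi$ with at least one argument $G_{\rm hi}$. The squared norm of each product of moments factors into expectations, under $\nu\otimes\nu$, of products of kernels and possibly $\xi(z)\xi(z')$. It is therefore at most $\Lambda^d\,\mathbb E_{\nu\otimes\nu}|G_{\rm hi}|$. By Lemma 2, all such terms contribute at most
$$\sum_{d\le D}(9N\Lambda^2)^d(d+1)^{2d+2}\,\Lambda n^{c_1-c_0k_1}=o(1).$$

**Step 2: the other parts.** By (2) and $W_\ell\preceq r^\ell\operatorname{diag}W_\ell$, the kernel $3N\Lambda G_{\rm lo}$ is dominated by a weighted sum of terms $\chi\otimes\chi$. These run over the *low monomials* $\chi=\prod_{j\le\ell}\phi_{s_j}(z_{u_j})$, indexed by ordered tuples of slots with $\ell\le L$. By (12), for large $n$ each weight is at most
$$\delta^2\,\frac{n\gamma_{s_i}^2}{\prod_j(n\gamma_{s_j})}\qquad\text{for every }i. \tag{13}$$

For the middle part, use the Efron–Stein decomposition over sets $S$ of bundles under $\nu$. Cross terms between different sets vanish, as is seen by averaging over the permutations within a bundle that lies in just one of them. Thus $G_{\rm mid}=\sum_SG_S$ on the support of $\nu$. Since $\mathfrak S$ can permute the bundles,
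$$\operatorname{tr}G_S=\rho_{|S|}\Big/\binom{n'}{|S|},\qquad \sum_k\rho_k\le\Lambda,\qquad \rho_k=0\ \text{ for }k>k_1 .$$

Fix an orthonormal basis of the centered functions on a bundle. A *middle monomial* is a product of basis functions on $k$ distinct ordered bundles, with $1\le k\le k_1$. Computing traces in this basis and applying Lemma 2 gives
$$\rho_k\le(cn)^k\Lambda n^{c_1-c_0L}.$$
Hence $N\Lambda\rho_k\le1$ for $k\le k_0$. For $k>k_0$, we have $N\Lambda\rho_k\le n^{b+1}\le\delta^{-k/2}$.

Each $G_S$ is at most its trace times the projection onto its Efron–Stein space. The constant kernel $G_\emptyset$ does not affect cumulants. So $3N\Lambda G_{\rm mid}$ may be replaced by a sum over middle monomials with weights
$$(c\,\delta^{-1/2}/n)^k. \tag{14}$$

**Step 3: summing the cumulants.** Given $d$ monomials, draw a bipartite multigraph between monomials and bundles, with one *leg* for each factor. By independence, the cumulant vanishes unless every monomial is connected to a target. Since the factors are centered, it also vanishes if a non-target bundle has exactly one leg.

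Call a bundle a *root* if it is a target or is touched by a middle monomial. After deleting the middle monomials, every remaining vertex is connected to a root. Choose a spanning forest with one root in each tree. Each low monomial and each non-root bundle then has a *parent leg*, and these legs are distinct.

Let $m$ be the total number of legs. For a low leg $e$, write $\gamma_e$ for the value of $\gamma$ at its type. Each product of moments factors over bundles. At a non-root bundle, apply Lemma 3 to the moment containing the parent leg. Bound all other moments by a constant per leg. Since $\gamma_e\le1$, this gives
$$\kappa_\nu^2\le(d+1)^{2d+2}c^m\prod_{\text{non-root }v}\frac{\gamma^2_{\operatorname{parent}(v)}}{\prod_{e\text{ at }v}\gamma_e}. \tag{15}$$

A *pattern* records everything about the monomials except the identities of the non-target bundles. Each such bundle can be chosen in at most $n$ ways. Put $\omega_e=n\gamma_e^2$. Suppose the pattern has $d_{\rm lo}$ low monomials and $m_{\rm mid}$ middle legs. Multiplying (13), (14), (15) and the number of choices bounds its contribution by $(d+1)^{2d+2}c^m$ times
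$$\delta^{2d_{\rm lo}-m_{\rm mid}/2}\cdot\frac{\prod_{\text{parent legs}}\omega_e}{\prod_{\text{low legs}}\omega_e}\cdot\Big[n^{\#\{\text{non-target roots}\}-m_{\rm mid}}\prod_{\text{low legs at roots}}\gamma_e\Big].$$

The ratio is at most 1, because parent legs are distinct and $\omega_e\ge1$. This is where the floor $n^{-1/2}$ in Definition 1 is used.

In the bracket, a non-target root with $k\ge1$ middle legs and $j$ low legs contributes at most $n^{1-k}(c\delta)^j$. This is at most $(c\delta)^k$, since $k+j\ge2$ and $n^{-1/2}\le\delta$. A target with $k$ middle legs contributes at most $n^{-k}\le\delta^k$. Low monomials have at most $L$ legs, so the pattern contributes at most
$$(d+1)^{2d+2}c^m\delta^{2d_{\rm lo}+m_{\rm mid}/2}\le(d+1)^{2d+2}c^m\delta^{m/(2L)}.$$

There are at most $(cm)^m$ patterns with $m$ legs, and $1\le d\le m\le Dk_1=O(D^2)$. The total is therefore at most
$$\sum_{m\ge1}\big(cD^{10}n^{-\varepsilon/(8L)}\big)^m=o(1).$$
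Lemma 1 completes the proof. ∎

### A.4 The corollary and the example

**Proof of Corollary 1.** In the linear case, replace $Y$ by a Bernoulli variable with success probability $1/(1+e^{-Y})$. In both cases we then have a binary response with an increasing Lipschitz link $F$, and $F$, $1-F$ and $F'$ are all at least $ce^{-|x|}$ at $x$.

Let $p_z$ be $F$ applied to $\eta_z$ clipped to $[-t,t]$. The clipped model satisfies Assumptions 1 and 2, and is within $n^{-\omega(1)}$ of the true model in total variation.

Fix $\mathcal C$, and let $\Delta_{\mathcal C}$ be its term in the definition of $\Delta$. Below, expectations are over $A$ and independent uniform $z,z'\in\mathcal Z_{\mathcal C}$. By monotonicity and the tail and moment conditions,
$$\mathbb E(p_z-p_{z'})(\eta_z-\eta_{z'})\ge ce^{-t}\big(\Delta_{\mathcal C}-n^{-\omega(1)}\big)\gtrsim\Delta_{\mathcal C}. \tag{16}$$
The predictor $\eta_z$ has degree at most 2 in the labels. By Cauchy–Schwarz, the harmonic parts of $p_z$ of orders 1 and 2 have total mean square $\gtrsim\Delta_{\mathcal C}$. Since $R_z(A,1)=p_z/\operatorname{Ave}_{z'}p_{z'}$, Proposition 1 gives $w_1+w_2\gtrsim\Delta_{\mathcal C}$. Proposition 3 then gives $N_2\lesssim n/\Delta$.

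Now put $(\beta_0,C)$ on a grid of sufficiently small inverse-polynomial mesh. At the nearest grid point, the clipped model is within $o(1/N)$ of the truth in total variation. It still satisfies (16), with the original $\eta_z$ as the test function. Apply Theorem 1 to the list of grid models.

For the converse, $\mathrm{KL}(P_z\|P_{z'})\le\mathbb E(\eta_z-\eta_{z'})^2/2$ in both original models. For the minimizing $\mathcal C$, the mutual information between $z$ and the data is thus at most $N\Delta/2$. The set $\mathcal Z_{\mathcal C}$ represents $e^{\Omega(n)}$ equally likely partitions, so Fano's inequality applies. ∎

**Calculations for the Example.** Let $\varrho=\langle z,z'\rangle/n$. Then
$$\mathbb Et_zt_{z'}=\varrho,\qquad \mathbb Es_zs_{z'}=\varrho_2:=\frac{n\varrho^2-1}{n-1}.$$
Response probabilities lie in $[1/4,3/4]$. So $w_\ell$ is comparable to the mean square of the order-$\ell$ part of $\mathbb P(Y=1\mid A)$. By parity under $z\mapsto-z$, odd orders come from the sine and even orders from the cosine.

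Since $\mathbb E[t_z\sin t_z]=e^{-1/2}$ and $t_z$ has order 1, we get $w_1\asymp n^{-\alpha}$. Every odd weight is $O(n^{-\alpha})$.

The covariance kernel of $\cos s_z$ is $e^{-1}(\cosh\varrho_2-1)$. Its Hilbert–Schmidt norm is $O(n^{-2})$, because $\varrho$ is sub-Gaussian at scale $n^{-1/2}$. Polynomials of degree at most 2 span $O(n^2)$ dimensions. The trace of the kernel on them is thus $O(1/n)$, and so $w_2=O(1/n)$. On the other hand, $s_z^2-1$ has degree 4 and $\mathbb E[(s_z^2-1)\cos s_z]=-e^{-1/2}$. Hence $w_4\asymp1$, and all higher weights are $O(1)$.

The denominator in (4) is therefore of order $n^{-\alpha}/\theta+\theta^2$. Up to constants, it is minimized at $\theta=\max(n^{-\alpha/3},n^{-1/2})$, which gives the stated threshold. Removing either term of the response gives the separate thresholds $n^2$ and $n^{1+\alpha}$.

Finally, the sine and cosine terms are orthogonal by parity in $A$. If the partitions of $z$ and $z'$ differ on $j\le n/2$ nodes, then
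$$d_H^2(P_z,P_{z'})\ge c(\cosh1-\cosh\varrho_2)\ge cj/n .$$
There are at most $2n^j$ such labelings. A union bound shows that maximum likelihood succeeds with $O(n\log n)$ subjects. ∎
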